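# A Short Consistency Proof for Dynamically Combined Autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bühlmann and Ferrari (2003) showed that least squares is consistent for local autoregressions whose combination weights come from a fitted variable length Markov chain. Their proof rests on a separate theorem about uniform convergence of the fitted weights. We give a short, self-contained proof which avoids that theorem. The weights need to converge only on average over the sample, and this follows from one likelihood ratio inequality. As in the original result, the discretizer and the autoregressive order are fixed and the best parameter is taken to be unique. The argument gives almost sure convergence for stationary ergodic series with finite variance, without mixing rates or conditions on the true context tree. It allows cutoffs $C\log n$ with any $C>2$.

Heading: Consistency of dynamic combination

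## 1 Introduction

Dynamic combination of models, due to Bühlmann and Ferrari (2003), predicts a stationary time series $Y_t$ with the help of a discretized version $X_t\in\{0,\dots,N-1\}$. With local autoregressions of order $p$, the predictor is

$$\sum_{x=0}^{N-1}\Big(\phi_{x,0}+\sum_{j=1}^p\phi_{x,j}Y_{t-j}\Big)P_t(x),\qquad P_t(x)=\mathbb P[X_t=x\mid X_{t-1},X_{t-2},\dots]. \tag{1.1}$$

This DC-AR model is fitted in two stages. The context algorithm (Rissanen, 1983; Bühlmann and Wyner, 1999) supplies estimated weights $\hat P_t$, and the coefficients are then found by least squares. Theorem 3.1 of Bühlmann and Ferrari (2003) says that the coefficients converge in probability to the minimizer of the mean squared prediction error.

The difficulty lies in the first stage. The weight $\hat P_t$ is computed from a sample containing $X_t$, using a tree selected from the same sample, so overfitting has to be excluded. The original proof, the only one we know of, imports from Ferrari and Wyner (2003) the result $\sup_{t,x}|\hat P_t(x)-P_t(x)|=o_P(1)$. With it come assumptions on the mixing rate, on the probabilities of the true contexts and on the separation of their transition laws. The proof also calls on a uniform law of large numbers for mixing sequences.

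We use neither result. The least squares criterion is quadratic in the parameter and its coefficients are sample averages, so it is enough to know that

$$\frac1n\sum_{t=1}^n\sum_x|\hat P_t(x)-P_t(x)|\longrightarrow0. \tag{1.2}$$

This can be proved without any reference to the true context tree. A word in the sample is specified by its length and the position of its first occurrence. We deduce that adding $j$ contexts to a good Markov approximation raises the log-likelihood by at most about $j\log n+\varepsilon n$, however the contexts are chosen. Applied to the leaves of the fitted tree, this bound shows that there are few leaves. Applied to the overfitted nodes, it then shows that they affect few observations. Beyond elementary probability, we need only the ergodic theorem, martingale convergence and Pinsker's inequality.

Several ingredients have a history. Applying Markov's inequality to a weighted sum of likelihood ratios is standard in minimum description length theory, see Barron and Cover (1991). Describing a word by a pointer into the past is the idea of Ziv and Lempel (1977). Playing a logarithmic penalty against a coding bound is familiar from work on BIC (Csiszár and Shields, 2000; Garivier, 2006), as is the treatment of short contexts by the ergodic theorem (Csiszár and Talata, 2006).

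Two papers come close to (1.2). Garivier and Leonardi (2011) use martingales, and the fact that a sample contains $O(n^2)$ words, to bound the probability that a fitted tree exceeds the true one. Their bound needs no mixing, but it does not restrict the fit when the true tree is the full infinite tree. Oliveira (2015) proves strong consistency of a different estimator of the transition probabilities, for ergodic and almost surely continuous processes.

## 2 Discretization and the fitted weights

Fix a measurable discretizer $q:\mathbb R\to\mathcal X=\{0,\dots,N-1\}$ and put $X_t=q(Y_t)$, $t\in\mathbb Z$. We regard $P_t$ in (1.1) as a probability vector on $\mathcal X$ and write $\|\cdot\|$ for the $\ell^1$ norm.

The context algorithm builds a large tree from $X_1,\dots,X_n$ and prunes it with a cutoff $K_n$. Its contexts, truncated at length $d_n$, give the estimates $\hat P_1,\dots,\hat P_n$. Appendix A contains the definitions. We assume that the deterministic tuning sequences satisfy

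$$\liminf_{n\to\infty}\frac{K_n}{\log n}>2,\qquad K_n=o(n),\qquad d_n\to\infty,\qquad d_n=o(n). \tag{2.1}$$

**Proposition 2.1** *If $\{X_t:t\in\mathbb Z\}$ is strictly stationary and ergodic and (2.1) holds, then almost surely*

$$\frac1n\sum_{t=1}^n\|\hat P_t-P_t\|\longrightarrow0.$$

We prove this in Appendix B.

## 3 Dynamic combination: estimation and consistency

### 3.1 Least squares for local autoregressions

Fix the order $p$. Since the weights sum to one, we can eliminate $P_t(N-1)$ and write (1.1) as $\theta^TZ_t$, where $\theta\in\mathbb R^{N(p+1)}$ and

$$V_t=(1,Y_{t-1},\dots,Y_{t-p})^T,\qquad Z_t=\big(V_t^T,\;P_t(0)V_t^T,\;\dots,\;P_t(N-2)V_t^T\big)^T.$$

This $\theta$ is the parameter $\theta'$ in formula (3.10) of Bühlmann and Ferrari (2003). Define $\hat Z_t$ in the same way from $\hat P_t$. The population and sample criteria are

$$L(\theta)=\mathbb E[(Y_0-\theta^TZ_0)^2],\qquad \hat L_n(\theta)=\frac1n\sum_{t=s+1}^n(Y_t-\theta^T\hat Z_t)^2.$$

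Here $s$, the number of initial observations set aside, may depend on the data and satisfies $p\le s\le\max(p,d_n)$ for large $n$. Let $A$ be the matrix with rows $\hat Z_{s+1}^T,\dots,\hat Z_n^T$. When $A$ has full column rank, the unconstrained minimizer of $\hat L_n$ is

$$\hat\theta_{LS,n}=(A^TA)^{-1}A^T(Y_{s+1},\dots,Y_n)^T, \tag{3.1}$$

which is their estimator (3.11).

### 3.2 The consistency theorem

**Theorem 3.1** *Let $\{Y_t:t\in\mathbb Z\}$ be strictly stationary and ergodic with $\mathbb E[Y_0^2]<\infty$, and assume (2.1). Let $\Theta\subset\mathbb R^{N(p+1)}$ be a compact set on which $L$ has a unique minimizer $\theta_*$. Then the following hold almost surely.*

*(i) Every sequence of minimizers of $\hat L_n$ over $\Theta$ converges to $\theta_*$.*

*(ii) Suppose that $\theta_*$ is also the unique minimizer of $L$ over $\mathbb R^{N(p+1)}$, which is automatic if $\theta_*$ is interior to $\Theta$. Then $A$ has full column rank for all large $n$, and $\hat\theta_{LS,n}\to\theta_*$.*

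The proof is in Appendix B.

This contains Theorem 3.1 of Bühlmann and Ferrari (2003). Their assumption (B1), stationarity with geometric $\beta$-mixing, implies ergodicity. Their (B2) asks for a moment of order greater than two. Their truncation depths increase to infinity with $d_n\le n^\delta$ for some $\delta<1$, and their (C) prescribes $K_n\sim C\log n$ with $C>2N+3$. Hence (2.1) holds. Their conditions (B3(b)) and (B3(c)) on the true context tree are not needed.

We state two parts because the original theorem names the estimator (3.1), while its proof treats it as a minimizer over $\Theta$. Both readings are covered. The proviso in (ii) only says that $\Theta$ contains the target of (3.1). That formula does not involve $\Theta$, so it cannot converge to the minimizer over an arbitrary compact set, such as a single point.

Uniqueness of $\theta_*$ is part of the original statement, and we keep it as a hypothesis. It does not follow from convexity: for independent observations $P_t$ is constant, and when $N\ge2$ the coordinates of $Z_t$ are linearly dependent.

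## 4 Conclusions

For a fixed discretizer and order, consistency of DC-AR least squares depends on the fitted weights only through their average error. Under (2.1), the pruning rule makes this error vanish for every stationary ergodic series. The argument does not give recovery of the context tree or convergence of the weights uniformly in $t$, and the theorem requires neither.

## Appendix A: The context algorithm

Words are written with the most recent symbol first. A word $w=(w_1,\dots,w_\ell)$, of length $|w|=\ell$, *precedes* time $t$ if $X_{t-j}=w_j$ for $j=1,\dots,\ell$. Its prefixes are $w[j]=(w_1,\dots,w_j)$, $0\le j\le\ell$, and its parent is $w'=w[\ell-1]$. The empty word is the root. Put

$$S(w)=\{t:\ |w|<t\le n,\ w\text{ precedes }t\},\qquad n_w=|S(w)|.$$

If $n_w\ge1$, let $\hat\pi_w$ be the empirical distribution of the symbols $X_t$, $t\in S(w)$. Let $n_w^+$ be the number of occurrences of $w$ in the sample. It equals $n_w+1$ if $|w|\le n$ and $w$ precedes $n+1$, and $n_w$ otherwise. The pruning statistic of a nonempty word is

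$$\Delta_w=n_w^+\,D(\hat\pi_w,\hat\pi_{w'}),\qquad\text{where } D(\pi,\nu)=\sum_{x:\,\pi(x)>0}\pi(x)\log\frac{\pi(x)}{\nu(x)}.$$

**Step 1** Start from the tree of all words with $n_w^+\ge2$.

**Step 2** Delete leaves $w$, other than the root, with $\Delta_w<K_n$ until none is left. Call the resulting set of nodes $T$.

**Step 3** For $1\le t\le n$, let the context $\hat c_t$ be the longest $w\in T$ with $|w|\le d_n$ and $t\in S(w)$. It may be an internal node. Set $\hat P_t=\hat\pi_{\hat c_t}$.

We use two immediate properties of the pruning.

- (P1) Every leaf $w$ of $T$ other than the root has $\Delta_w\ge K_n$.
- (P2) Every word $w\notin T$ with $|w|\le d_n$ and $n_w^+\ge2$ has $\Delta_w<K_n$.

Both also hold if the tree is cut at depth $d_n$ before pruning, so the proof covers that variant too.

## Appendix B: Proofs

We use three textbook facts (Durrett, 2019; Cover and Thomas, 2006).

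- *Ergodic theorem.* Time averages of an integrable function of a stationary ergodic process converge almost surely to its mean.
- *Martingale convergence.* For an event $B$ and $\sigma$-algebras $\mathcal G_k\uparrow\mathcal G$, we have $\mathbb P[B\mid\mathcal G_k]\to\mathbb P[B\mid\mathcal G]$ almost surely.
- *Pinsker's inequality.* For probability vectors, $D(\pi,\nu)\ge\frac12\|\pi-\nu\|^2$.

After discarding a null set, every word that occurs has positive probability, and $P_t(X_t)>0$ for all $t$. For a word $w$ of positive probability, let $\pi_w$ be the law of $X_0$ given that $w$ precedes $0$. Let $P_t^{(k)}$ be the law of $X_t$ given $X_{t-1},\dots,X_{t-k}$. Thus $P_t^{(k)}=\pi_{w[k]}$ whenever $t\in S(w)$ and $|w|\ge k$.

By martingale convergence, $P_0^{(k)}\to P_0$ almost surely as $k\to\infty$. The entropy $H$ is bounded and continuous on probability vectors, so bounded convergence gives

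$$\mathbb E\|P_0^{(k)}-P_0\|\to0,\qquad h_k:=\mathbb E\log\frac{P_0(X_0)}{P_0^{(k)}(X_0)}=\mathbb EH(P_0^{(k)})-\mathbb EH(P_0)\to0. \tag{B.1}$$

The logarithm is integrable, since $-\log P_0(X_0)$ and $-\log P_0^{(k)}(X_0)$ are nonnegative with means at most $\log N$.

### The likelihood ratio inequality

Fix $k\ge1$. Call a set $F$ of words *admissible* if $|w|\ge k$ and $n_w\ge1$ for all $w\in F$. For $w\in F$, put $\nu_w=\hat\pi_v$, where $v$ is the longest proper prefix of $w$ in $F$. If there is no such prefix, put $\nu_w=\pi_{w[k]}$. The *gain* of $F$ is the sum of nonnegative terms

$$G(F)=\sum_{w\in F}n_w\,D(\hat\pi_w,\nu_w).$$

**Lemma B.1** *Let $\{X_t\}$ be stationary and ergodic, and fix $k\ge1$, $a>1$ and $\varepsilon>h_k$. Almost surely, for all large $n$,*

$$G(F)\le a|F|\log n+\varepsilon n\qquad\text{for every admissible }F.$$

**Proof.** Let $Q_t^F=\hat\pi_w$ for the longest $w\in F$ with $t\in S(w)$, and let $Q_t^F=P_t^{(k)}$ if there is none. For fixed $t$, the words $w\in F$ with $t\in S(w)$ form a chain of prefixes. The inner sum below therefore telescopes:

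$$G(F)=\sum_{t=1}^n\ \sum_{w\in F:\,t\in S(w)}\log\frac{\hat\pi_w(X_t)}{\nu_w(X_t)}=\sum_{t=1}^n\log\frac{Q_t^F(X_t)}{P_t^{(k)}(X_t)}. \tag{B.2}$$

We compare $Q_t^F$ with predictors that use only the past.

Put $\eta=(\varepsilon-h_k)/3$. Fix a finite set $\mathcal R$ of probability vectors such that every probability vector $\pi$ satisfies $\pi\le e^\eta r$, coordinatewise, for some $r\in\mathcal R$. For instance, take $r(x)$ proportional to $\lceil J\pi(x)\rceil$, with a fixed integer $J\ge N/\eta$.

A *pointer* is a triple $(u,\ell,r)$ with $1\le\ell<u\le n$ and $r\in\mathcal R$. It *applies* at time $t$ if $t\ge u$ and the same word of length $\ell$ precedes both $t$ and $u$. For a deterministic set $I$ of pointers, let $Q_t^I$ be the vector $r$ of the applicable pointer in $I$ with the largest $\ell$, breaking ties in a fixed order. If none applies, let $Q_t^I=P_t^{(k)}$.

Then $Q_t^I$ is a probability vector determined by $X_{t-1},X_{t-2},\dots$. Given these variables, $Q_t^I(X_t)/P_t(X_t)$ has mean $\sum_{x:P_t(x)>0}Q_t^I(x)\le1$. Hence

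$$\Lambda_I=\prod_{t=1}^n\frac{Q_t^I(X_t)}{P_t(X_t)}$$

has mean at most one. There are at most $|\mathcal R|n^2$ pointers, so summing over all sets $I$ gives

$$\mathbb E\sum_I n^{-a|I|}\Lambda_I\le(1+n^{-a})^{|\mathcal R|n^2}\le\exp(|\mathcal R|n^{2-a}).$$

By Markov's inequality, the sum exceeds $e^{\eta n}$ with probability at most $\exp(|\mathcal R|n^{2-a}-\eta n)$. This is summable in $n$ because $a>1$. The Borel–Cantelli lemma and the ergodic theorem now give, almost surely for all large $n$,

$$\log\Lambda_I\le a|I|\log n+\eta n\ \text{ for all }I,\qquad \sum_{t=1}^n\log\frac{P_t(X_t)}{P_t^{(k)}(X_t)}\le(h_k+\eta)n. \tag{B.3}$$

As the first bound holds for all $I$ at once, we may choose $I$ from the data. Given $F$, take for each $w\in F$ the pointer $(\min S(w),|w|,r_w)$, where $r_w\in\mathcal R$ and $\hat\pi_w\le e^\eta r_w$. Among the times $1,\dots,n$, this pointer applies exactly on $S(w)$. Thus $|I|=|F|$ and $Q_t^F\le e^\eta Q_t^I$ for $1\le t\le n$. By (B.2) and (B.3),

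$$G(F)\le\eta n+\log\Lambda_I+(h_k+\eta)n\le a|F|\log n+\varepsilon n.\qquad\square$$

### Proof of Proposition 2.1

By (2.1), there are $a>1$ and $b>0$ with $K_n\ge(2a+b)\log n$ for large $n$. Fix $\rho>0$ and put $\varepsilon=\rho^3$. Using (B.1), choose $k\ge1$ with $h_k<\varepsilon$ and $\mathbb E\|P_0^{(k)}-P_0\|<\rho$. The bounds below hold almost surely for all large $n$.

**Step 1 (there are few leaves).** Let $m$ be the number of leaves of $T$ of length greater than $k$. Let $F$ consist of these leaves and their parents. Then $F$ is admissible, $|F|\le2m$, and $\nu_w=\hat\pi_{w'}$ for each of the $m$ leaves.

No leaf is a prefix of another, so at most one leaf precedes time $n+1$. Each of the others has $n_w^+=n_w$ and, by (P1), contributes $\Delta_w\ge K_n$ to $G(F)$. Lemma B.1 yields

$$(m-1)K_n\le2am\log n+\varepsilon n.$$

Since $(2a+b)\log n\le K_n\le\varepsilon n$, it follows that

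$$m\log n\le2\varepsilon n/b. \tag{B.4}$$

**Step 2 (long contexts).** Call $w\in T$ *bad* if $|w|>k$ and $\|\hat\pi_w-\pi_{w[k]}\|>\rho$. Now let $F$ be the set of bad nodes with no bad proper prefix. Each of them is a prefix of one of the $m$ leaves, and no two are prefixes of the same leaf. So $|F|\le m$, and $\nu_w=\pi_{w[k]}$ for all $w\in F$. Pinsker's inequality, Lemma B.1 and (B.4) give

$$\frac{\rho^2}{2}\sum_{w\in F}n_w\le G(F)\le(2a/b+1)\rho^3n.$$

If $\hat c_t$ is bad, then $t\in S(w)$ for some $w\in F$. There are thus at most $(4a/b+2)\rho n$ such times, and at each of them $\|\hat P_t-P_t^{(k)}\|\le2$. At all other times with $|\hat c_t|>k$, this distance is at most $\rho$. Therefore

$$\sum_{t:\,|\hat c_t|>k}\|\hat P_t-P_t^{(k)}\|\le(8a/b+5)\rho n. \tag{B.5}$$

**Step 3 (short contexts).** There are finitely many words $v$ of positive probability with $|v|\le k$. For each of them, the ergodic theorem shows that $\hat\pi_v\to\pi_v$ and that $n_v/n$ has a positive limit. We may thus assume that all these counts are at least $2$, and also that $d_n\ge k$.

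Suppose that $t>k$ and $|\hat c_t|=j\le k$, and let $w$ be the word of length $k$ preceding $t$. Then $\hat c_t=w[j]$, and by its maximality none of $w[j+1],\dots,w[k]$ belongs to $T$. By (P2) and Pinsker's inequality,

$$\|\hat P_t-P_t^{(k)}\|=\|\hat\pi_{w[j]}-\pi_w\|\le\sum_{i=j+1}^k\sqrt{\frac{2K_n}{n_{w[i]}}}+\|\hat\pi_w-\pi_w\|.$$

Since $K_n=o(n)$, the right side tends to zero, uniformly over the finitely many pairs $(w,j)$. The times $t\le k$ contribute at most $2k$, so

$$\sum_{t:\,|\hat c_t|\le k}\|\hat P_t-P_t^{(k)}\|=o(n). \tag{B.6}$$

Finally, $n^{-1}\sum_{t\le n}\|P_t^{(k)}-P_t\|\to\mathbb E\|P_0^{(k)}-P_0\|<\rho$ by the ergodic theorem. Together with (B.5) and (B.6), this gives

$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\|\hat P_t-P_t\|\le(8a/b+6)\rho\qquad\text{almost surely.}$$

The constants $a$ and $b$ do not depend on $\rho$. Let $\rho\to0$ along a sequence. $\square$

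### Proof of Theorem 3.1

All limits are almost sure, and $\|\cdot\|_2$ is the Euclidean norm. Put $e_t=\|\hat P_t-P_t\|\le2$. For every positive integer $M$,

$$\|\hat Z_t-Z_t\|_2^2\le e_t^2\|V_t\|_2^2\le2Me_t+4\|V_t\|_2^2\,\mathbb 1\{\|V_t\|_2^2>M\}.$$

Average over $t$, apply Proposition 2.1 and the ergodic theorem, and then let $M\to\infty$. Since $\mathbb E\|V_0\|_2^2<\infty$, we obtain

$$\frac1n\sum_{t=1}^n\|\hat Z_t-Z_t\|_2^2\to0. \tag{B.7}$$

The averages of $Z_tZ_t^T$, $Z_tY_t$ and $Y_t^2$ converge to $\Gamma=\mathbb E[Z_0Z_0^T]$, $\gamma=\mathbb E[Z_0Y_0]$ and $\mathbb E[Y_0^2]$. Omitting the first $s$ terms does not affect these limits, because the ergodic theorem also gives $\sum_{t=1}^s(\|Z_t\|_2^2+Y_t^2)=O(s)=o(n)$. By (B.7) and the Cauchy–Schwarz inequality, we may replace $Z_t$ by $\hat Z_t$:

$$\frac1nA^TA=\frac1n\sum_{t=s+1}^n\hat Z_t\hat Z_t^T\to\Gamma,\qquad\frac1n\sum_{t=s+1}^n\hat Z_tY_t\to\gamma. \tag{B.8}$$

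The coefficients of the quadratic $\hat L_n$ therefore converge to those of $L(\theta)=\mathbb E[Y_0^2]-2\theta^T\gamma+\theta^T\Gamma\theta$. In particular, $\hat L_n\to L$ uniformly on the compact set $\Theta$. Every limit point of a sequence of minimizers over $\Theta$ then minimizes $L$ over $\Theta$, and so equals $\theta_*$. This proves (i).

If $\Gamma v=0$, then $v^TZ_0=0$ almost surely, so $L$ is constant in the direction $v$. Hence $\Gamma$ is positive definite whenever $\theta_*$ is the unique minimizer of $L$ on some neighbourhood of $\theta_*$. This is the case under the hypothesis of (ii), and also when $\theta_*$ is interior to $\Theta$. The gradient of $L$ then vanishes at $\theta_*$, so $\theta_*=\Gamma^{-1}\gamma$ is the unique global minimizer. By (B.8), $A^TA$ is invertible for large $n$ and $\hat\theta_{LS,n}\to\Gamma^{-1}\gamma=\theta_*$. This proves (ii). $\square$
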